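# The Optimality of Histograms on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to estimate a smooth function on a graph is to partition the vertices and average the observations in each cell. We show that on every weighted graph, such a histogram attains the smallest worst-case risk over a Sobolev ball, up to a universal constant, among all estimators that are nonexpansive in the maximum norm. This class contains all local averaging rules as well as nonlinear methods such as total variation denoising. An estimator with Lipschitz constant $\Lambda$ can gain a factor of at most $O(\log 2\Lambda)$, and this is sharp. On graphs with an excluded minor or a power-law spectrum, histograms are optimal up to a constant among all estimators.

The partitions come from a single hierarchy, computed from the graph in polynomial time. We also obtain a dimension-free coarsening theorem: for every $t>0$, a partition with $O(\operatorname{tr}e^{-tL})$ cells approximates every function with squared error $O(t)$ times its Dirichlet energy.

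**keywords:** regression on graphs, partitioning estimates, graph coarsening, minimax risk

## 1 Introduction

Estimating a function from noisy values by averaging over nearby points is among the oldest methods of statistics and machine learning. Nearest neighbor rules, kernel smoothers and histograms all work in this way. In Euclidean space of fixed dimension they attain the same optimal rate for Lipschitz functions [15, 30], and piecewise constant functions approximate first-order Sobolev classes at the optimal rate [8].

Data often come with a similarity graph in place of Euclidean coordinates, and smoothness is then measured by the graph Laplacian [6]. Minimax rates are known for grids [28], for neighborhood graphs [14], and under growth conditions on the Laplacian eigenvalues [18]. Histograms on graphs are less well understood. They are built in two steps:

1. *Coarsening:* The vertices are divided into cells, using only the graph.
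2. *Averaging:* Each vertex receives the mean of the observations in its cell.

Existing analyses of piecewise constant approximation on graphs typically start from a given tree or partition, and assume smoothness relative to the tree [12] or a spectral gap inside each cell [26]. Work on coarsening bounds the distortion of the spectrum by quantities that depend on the contracted sets [22, 23]. These results leave open whether an arbitrary graph has a partition that competes with other smoothers. The difficulty is that a smoother can center a neighborhood at every vertex, whereas a partition must fix its boundaries once for all functions.

We settle this question. Call an estimator $\Lambda$-stable if changing every observation by at most $\epsilon$ changes every fitted value by at most $\Lambda\epsilon$. Local averaging rules are 1-stable, which is the property that makes them safe to use in fitted value iteration [13]. Our main result is that on every weighted graph, some histogram has worst-case risk within a factor $O(\log 2\Lambda)$ of every $\Lambda$-stable estimator, linear or not. The constant is universal and the logarithm is necessary. On graphs with an excluded minor or a power-law spectrum, no stability assumption is needed. In particular, a forest of response-independent partitions gains at most a constant factor over the best single partition. This contrasts with second-order smoothness, where forests have better rates than trees [2, 25].

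The proof compares both sides with one quantity, the largest $k$-means cost of a unit-energy embedding of the graph. For the upper bound, we show that if each embedding has its own good partition, then one partition with $O(k)$ cells is good for all of them. For the lower bound, we turn an embedding with large $k$-means cost into a Gaussian prior whose correlation length varies from vertex to vertex.

Several earlier ideas enter. The upper bound is related to clustering in the spectral norm [3, 20, 29], although we need a comparison with a smaller benchmark than the optimum studied there. It uses the barrier potential of Batson, Spielman and Srivastava [5] inside an exchange algorithm, as has been done in experimental design [1]. The lower bound uses a squared version of the facility location radii of Mettu and Plaxton [24], whose sum was related to the optimal cost in [4]. For excluded minors we use padded decompositions, following their use for embeddings [27] and higher-order Cheeger inequalities [21].

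Section 2 contains our main technical result on partitions. Sections 3 and 4 state the regression problem and translate it into that setting. Section 5 gives the optimality theorems and their consequences, and Section 6 shows that the logarithm is sharp. The deferred lower bounds are proved in Section 7.

## 2 Quantization and Graph Regression

We begin with a result about weighted point sets, and then outline its role in regression.

*A Note on Notation.* We write $|v|$ for the Euclidean norm, $v^{\otimes2}=vv^T$, and $|v|_M^2=v^TMv$. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the semidefinite order. A partition $\mathcal P$ has $|\mathcal P|$ cells, and $\mathcal P(i)$ is the cell containing $i$. The letter $C$ denotes a universal constant that may change between occurrences. We have not optimized the constants, and they are large. Running times count real arithmetic operations, with eigenvalue computations and scalar root finding treated as exact.

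### 2.1 One Partition for All Directions

Let $a_1,\dots,a_n\in\mathbb R^D$ have positive weights $\mu_1,\dots,\mu_n$. For a set $S$ of indices, let $\mu(S)$ be its total weight and $c_S$ its weighted centroid.

**Definition 1.** The *scatter* of a partition $\mathcal P$ and the $k$th *quantization value* of the points are
$$W(\mathcal P)=\sum_i\mu_i(a_i-c_{\mathcal P(i)})^{\otimes2},\qquad \tau_k=\max_{M\succeq0,\ \operatorname{tr}M=1}\ \min_{|\mathcal Q|\le k}\operatorname{tr}MW(\mathcal Q).$$

Replacing a centroid by any other center can only increase the scatter in the semidefinite order. The inner minimum is a weighted $k$-means problem in the seminorm $|\cdot|_M$. We fix a polynomial-time algorithm for that problem with a constant approximation ratio $\alpha\ge1$ [16, 17].

In $\tau_k$ the partition is chosen after $M$. Choosing it first gives $\min_{|\mathcal P|\le k}\|W(\mathcal P)\|$, which can be much larger.

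**Example 2** (The simplex). Take the standard basis of $\mathbb R^{k+1}$ with unit weights. Every partition with at most $k$ cells joins two points, so its scatter has norm at least 1. Joining a uniformly random pair gives expected scatter at most $I/k$. Hence $\tau_k\le1/k$.

A constant factor more cells removes this gap.

**Theorem 3.** *There are universal constants $C_1,C_2$ such that for every $k\ge1$, one can compute in polynomial time a partition $\mathcal P$ with $|\mathcal P|\le C_1k$ and $\|W(\mathcal P)\|\le C_2\tau_k$.*

**Corollary 4.** *One can compute in polynomial time a chain of nested partitions such that for every $k\ge1$, some member $\mathcal P$ has $|\mathcal P|\le Ck$ and $\|W(\mathcal P)\|\le C\tau_k$.*

We will reduce to the case $D\le2k$ and then run a local search on a smoothed version of the spectral norm. For a nonzero $W\succeq0$, let $u(W)$ be the unique $u>\|W\|$ with
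$$\operatorname{tr}W(uI-W)^{-1}=k,$$
and put $u(0)=0$. The function $u$ is homogeneous of degree one. When $D\le2k$, it satisfies $\|W\|\le u(W)\le3\|W\|$. To each nonzero $W$ we associate
$$R=\Big(I-\frac W{u(W)}\Big)^{-1},\qquad \rho=\operatorname{tr}R^2,\qquad M=\frac R{\operatorname{tr}R}+\frac{R^2}\rho. \tag{1}$$
The properties of these matrices that we need are collected in the Appendix.

> **Algorithm 1** (Split and merge, for $D\le2k$).
> Set $\delta=1/(72k)$, and let $\mathcal P$ be an $\alpha$-approximate Euclidean $k$-means partition. Repeat the following $\lceil3\delta^{-1}\ln k\rceil$ times, stopping early if a partition with zero scatter appears.
>
> 1. Form $M$ from $W(\mathcal P)$ by (1). Compute an $\alpha$-approximate $k$-means partition $\mathcal Q$ for $|\cdot|_M$.
> 2. Give each set $T$ the cost $\sum_{i\in T}\mu_i|a_i-c_{\mathcal Q(i)}|_M^2$. Starting from singletons, keep joining two pieces that lie in the same cell of $\mathcal Q$ and have total cost at most $\delta$, until no such pair remains.
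> 3. Remove one piece from the cells of $\mathcal P$ and make it a new cell, choosing the piece that minimizes the resulting $u(W(\mathcal P))$.
> 4. If $|\mathcal P|>30000k$, merge the two cells that minimize the resulting $u(W(\mathcal P))$.
>
> Return the partition with the smallest $u(W(\mathcal P))$ among all values taken by $\mathcal P$.

*Proof of Theorem 3.* We first reduce the dimension. Let $A$ have rows $\sqrt{\mu_i}\,a_i^T$. Then $W(\mathcal P)=A^T(I-J)A$, where $J$ is an orthogonal projection of rank $|\mathcal P|$. Suppose that $D>2k$. Let $U$ project onto the top $2k$ eigenvectors of $A^TA$, and let $s$ be the smallest of the corresponding eigenvalues. If $|\mathcal P|\le k$, the Eckart–Young theorem gives
$$\operatorname{tr}UW(\mathcal P)=\|(I-J)AU\|_F^2\ge ks.$$
Thus $s\le2\tau_k$. Since $AA^T\preceq AUA^T+sI$, every partition satisfies $\|W(\mathcal P)\|\le\|UW(\mathcal P)U\|+2\tau_k$. Projecting the points does not increase $\tau_k$. We may therefore assume $D\le2k$, and we write $\tau=\tau_k$.

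*Splitting.* We claim that if $W=W(\mathcal P)$ has $u(W)>288\alpha\tau$, then step 3 divides $u$ by at least $1+\delta$. Rescale the points so that $u(W)=1$. Since $\operatorname{tr}M=2$, the pieces have total cost at most $2\alpha\tau\le1/144$. Each cell of $\mathcal Q$ contains at most one piece of cost at most $\delta/2$. So the number of pieces is at most $k+(1/144)/(\delta/2)=2k$.

For a piece $T$, put
$$X_T=\sum_{i\in T}\mu_i(a_i-c_{\mathcal P(i)})^{\otimes2},\qquad Y_T=\sum_{i\in T}\mu_i(a_i-c_T)^{\otimes2}.$$
A piece is either a singleton or has cost at most $\delta$, so $\operatorname{tr}MY_T\le\delta$ in both cases. Making $T$ a new cell gives a scatter $W'\preceq W-X_T+Y_T$. Consequently
$$(1+\delta)W'\preceq W-X_T+Y,\qquad Y=2Y_T+\delta W.$$
By Lemma 19, $\operatorname{tr}RY\le7k\delta<1/4$ and $\operatorname{tr}R^2Y\le3\delta\rho$. Since $\sum_TX_T=W$, the same lemma gives $\sum_T\operatorname{tr}R^2X_T\ge\rho/3$ and $\sum_T(1+2\operatorname{tr}RX_T)\le4k$. Hence some piece satisfies
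$$\frac{\operatorname{tr}R^2X_T}{1+2\operatorname{tr}RX_T}\ge\frac\rho{12k}=6\delta\rho\ge2\operatorname{tr}R^2Y.$$
For this piece, Lemma 20 yields $u((1+\delta)W')\le1$, as claimed.

*Merging.* We claim that if $|\mathcal P|>30000k$ and $u(W(\mathcal P))>\tau$, then step 4 multiplies $u$ by at most $1+\delta/2$. For any $M\succeq0$ and any partition $\mathcal Q$, define $e_S=\mu(S)\min_{T\in\mathcal Q}|c_S-c_T|_M^2$ for $S\in\mathcal P$. As $e_S\le\sum_{i\in S}\mu_i|c_S-c_{\mathcal Q(i)}|_M^2$, we have
$$\sum_{S\in\mathcal P}e_S\le2\operatorname{tr}MW(\mathcal P)+2\operatorname{tr}MW(\mathcal Q). \tag{2}$$
Rescale so that the current scatter $W$ has $u(W)=1$. Take its matrix $M$ from (1), and let $\mathcal Q$ be an optimal $k$-means partition for $|\cdot|_M$. The right side of (2) is then at most 8.

Group the cells of $\mathcal P$ by their nearest centroid of $\mathcal Q$, and set aside a cell with the smallest $e_S$ in each group. At least $|\mathcal P|-k$ cells remain, so one of them has $e_S\le8/(|\mathcal P|-k)$. Merge it with the cell $S'$ set aside from its group. This adds to $W$ the matrix
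$$Z=\mu(S)(c_S-c_{S\cup S'})^{\otimes2}+\mu(S')(c_{S'}-c_{S\cup S'})^{\otimes2}.$$
Replacing $c_{S\cup S'}$ by the common nearest centroid shows that
$$\operatorname{tr}MZ\le e_S+e_{S'}\le\frac{16}{|\mathcal P|-k}\le\frac\delta{24}.$$
With $\epsilon=\delta/2$, write $(W+Z)/(1+\epsilon)=W-X+Y$, where $X=\epsilon W/(1+\epsilon)$ and $Y=Z/(1+\epsilon)$. Lemma 19 gives $\operatorname{tr}RY\le1/4$, $\operatorname{tr}RX\le1/2$, and
$$2\operatorname{tr}R^2Y\le\frac{\delta\rho}{12(1+\epsilon)}\le\frac{\operatorname{tr}R^2X}{1+2\operatorname{tr}RX}.$$
The claim follows from Lemma 20.

*Conclusion.* The initial partition has $u\le3\operatorname{tr}W\le3\alpha D\tau\le6\alpha k\tau$. Suppose that $u>288\alpha\tau$ throughout the run. Then each round multiplies $u$ by at most $(1+\delta/2)/(1+\delta)\le1-\delta/3$. The final value is thus at most $6\alpha\tau$, a contradiction. So the output has $\|W\|\le288\alpha\tau$, and it has at most $30000k+1$ cells. ∎

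*Proof of Corollary 4.* Given partitions $\mathcal P$ and $\mathcal Q$, replace each $S\in\mathcal P$ by the point $c_S$ with weight $\mu(S)$. By (2), the $|\mathcal Q|$th quantization value of these points is at most $2\|W(\mathcal P)\|+2\|W(\mathcal Q)\|$. Applying Theorem 3 to them gives a coarsening $\mathcal P'$ of $\mathcal P$, whose scatter is $W(\mathcal P)$ plus the scatter of the grouped centroids. Hence, with $C_3=1+2C_2$,
$$|\mathcal P'|\le C_1|\mathcal Q|,\qquad\|W(\mathcal P')\|\le C_3\big(\|W(\mathcal P)\|+\|W(\mathcal Q)\|\big). \tag{3}$$

Let $\mathcal Q_1,\dots,\mathcal Q_n$ be the outputs of Theorem 3 for $k=1,\dots,n$, and note that $W(\mathcal Q_n)=0$. Put $\gamma=2C_3$. For $j\in\mathbb Z$, let $\mathcal Q^{(j)}$ have the fewest cells among the $\mathcal Q_k$ with $\|W(\mathcal Q_k)\|\le\gamma^j$, breaking ties by index.

Start with $\mathcal P^{(j_0)}=\mathcal Q^{(j_0)}$, where $\gamma^{j_0}$ is below every nonzero $\|W(\mathcal Q_k)\|$. For $j>j_0$, keep $\mathcal P^{(j)}=\mathcal P^{(j-1)}$ if $\mathcal Q^{(j)}=\mathcal Q^{(j-1)}$. Otherwise obtain $\mathcal P^{(j)}$ by applying (3) to $\mathcal P^{(j-1)}$ and $\mathcal Q^{(j)}$. The second case occurs at most $n$ times. By induction,
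$$|\mathcal P^{(j)}|\le C_1|\mathcal Q^{(j)}|,\qquad\|W(\mathcal P^{(j)})\|\le\gamma^{j+1}.$$
Given $k\le n$, take the least $j\ge j_0$ with $\|W(\mathcal Q_k)\|\le\gamma^j$. Then $|\mathcal P^{(j)}|\le C_1^2k$. The scatter of $\mathcal P^{(j)}$ is zero if $j=j_0$, and otherwise has norm at most $\gamma^2\|W(\mathcal Q_k)\|\le\gamma^2C_2\tau_k$. For $k>n$, use $\mathcal P^{(j_0)}$. ∎

### 2.2 Graph Regression as Quantization

In Section 4 we embed the vertices of a graph so that $\|W(\mathcal P)\|$ is the worst-case squared bias of the histogram on $\mathcal P$. The variance of that histogram is proportional to $|\mathcal P|$, so Corollary 4 bounds its risk in terms of $\tau_k$ and $k$.

The reason to work with $\tau_k$ is that a large value is witnessed by a single matrix $M$, and hence by a single embedding of the graph. In Section 7 we build a prior from that embedding and obtain a matching lower bound.

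## 3 Graph Regression Problem Statement

Let $G$ be a connected graph on $V=\{1,\dots,n\}$, $n\ge2$, with symmetric edge weights $w_{ij}\ge0$ and vertex weights $\mu_i>0$. For a function on $V$ with scalar or vector values, define
$$\|f\|_\mu^2=\sum_i\mu_i|f_i|^2,\qquad\mathcal E(f)=\sum_{i<j}w_{ij}|f_i-f_j|^2.$$
The Laplacian $(Lf)_i=\mu_i^{-1}\sum_jw_{ij}(f_i-f_j)$ is self-adjoint in $\ell^2(\mu)$, and $\mathcal E(f)=\langle f,Lf\rangle_\mu$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and we set $\lambda_{n+1}=\infty$. Unit vertex weights give the unnormalized Laplacian, and degree weights give the random walk Laplacian.

We observe $y=f+\zeta$, where $f\in\mathbb R^V$ is unknown and the $\zeta_i\sim N(0,\sigma^2/\mu_i)$ are independent. For $B,\sigma>0$, the worst-case risk of an estimator $\hat f$ over the Sobolev ball is
$$\operatorname{risk}(\hat f)=\sup_{\mathcal E(f)\le B}\mathbb E\|\hat f(y)-f\|_\mu^2.$$

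**Definition 5.** For $\Lambda\ge1$, an estimator is *$\Lambda$-stable* if $\|\hat f(y)-\hat f(y')\|_\infty\le\Lambda\|y-y'\|_\infty$ for all $y,y'$. A randomized estimator must satisfy this for each value of its seed. Every estimator is called $\infty$-stable.

An estimator that is monotone in $y$ and commutes with adding constants is 1-stable. Indeed, $y\le y'+\epsilon\mathbf 1$ then implies $\hat f(y)\le\hat f(y')+\epsilon\mathbf 1$. Examples include nearest neighbor and nonnegative kernel averages, diffusion smoothing, local medians, and forests grown independently of $y$. By the comparison principle, they also include the minimizers of $\|y-f\|_\mu^2+t\sum_{i<j} w_{ij}|f_i-f_j|^p$ for $p\ge1$. The cases $p=2$ and $p=1$ are Laplacian smoothing and total variation denoising.

The *histogram* on $\mathcal P$ is $\Pi_{\mathcal P}y$, where $\Pi_{\mathcal P}$ takes weighted means over cells. Since $\Pi_{\mathcal P}$ is an orthogonal projection in $\ell^2(\mu)$,
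$$\operatorname{risk}(\Pi_{\mathcal P})=B\beta(\mathcal P)+\sigma^2|\mathcal P|,\qquad\beta(\mathcal P)=\sup_{\mathcal E(f)\le1}\|f-\Pi_{\mathcal P}f\|_\mu^2. \tag{4}$$
We do not require the cells to induce connected subgraphs.

## 4 The Commute-Time Embedding

Let $\phi_1,\dots,\phi_n$ be an orthonormal eigenbasis of $L$ in $\ell^2(\mu)$. We map vertex $i$ to the point
$$a_i=\big(\lambda_l^{-1/2}\phi_l(i)\big)_{l=2}^n\in\mathbb R^{n-1}$$
and give it weight $\mu_i$. From now on, $W$ and $\tau_k$ refer to these points.

**Proposition 6.** *Every partition satisfies $\beta(\mathcal P)=\|W(\mathcal P)\|$. Moreover,*
$$\tau_k=\sup_{\mathcal E(F)\le1}\ \min_{|\mathcal Q|\le k}\|F-\Pi_{\mathcal Q}F\|_\mu^2,$$
*where $F$ ranges over maps from $V$ to Euclidean spaces.*

*Proof.* Expanding in the eigenbasis, every $F:V\to\mathbb R^m$ has the form $F_i=b+X^Ta_i$, with $\mathcal E(F)=\operatorname{tr}XX^T$. Averaging over cells gives $\|F-\Pi_{\mathcal P}F\|_\mu^2=\operatorname{tr}XX^TW(\mathcal P)$. The first statement is the case $m=1$. The second follows because every $M\succeq0$ can be written as $XX^T$. ∎

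## 5 Histograms for Graph Regression

We now apply Section 2 to the embedded vertices.

**Construction 7.** Given $G$, let $\mathcal T$ be the chain of partitions that Corollary 4 produces from the points $a_i$.

The chain is computed in polynomial time and does not depend on $B$, $\sigma$ or $\Lambda$. Our main result is the following.

**Theorem 8.** *For every weighted graph, all $B,\sigma>0$, and every $\Lambda$-stable estimator $\hat f$ with $\Lambda<\infty$, some $\mathcal P\in\mathcal T$ satisfies*
$$\sigma^2|\mathcal P|\le C\operatorname{risk}(\hat f),\qquad B\beta(\mathcal P)\le C\log(2\Lambda)\operatorname{risk}(\hat f).$$
*In particular, $\operatorname{risk}(\Pi_{\mathcal P})\le C\log(2\Lambda)\operatorname{risk}(\hat f)$.*

Histograms are themselves 1-stable. So the minimum of (4) over $\mathcal T$ determines the minimax risk of 1-stable estimation on every graph, up to a universal constant. For trees, planar graphs and other graphs with an excluded minor, the restriction on the estimator can be dropped.

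**Theorem 9.** *Suppose that $G$ excludes a fixed graph $H$ as a minor, with arbitrary edge and vertex weights. For all $B,\sigma>0$ and every estimator $\hat f$, some $\mathcal P\in\mathcal T$ satisfies*
$$\sigma^2|\mathcal P|\le C\operatorname{risk}(\hat f),\qquad B\beta(\mathcal P)\le C_H\operatorname{risk}(\hat f),$$
*where $C_H$ depends only on $H$.*

Both proofs are given in Section 7.

### 5.1 Consequences for Coarsening

Comparing with a particular estimator gives statements about approximation in which noise no longer appears.

**Corollary 10.** *For every weighted graph and every $t>0$, some $\mathcal P\in\mathcal T$ has at most $C\operatorname{tr}e^{-tL}$ cells and satisfies*
$$\|f-\Pi_{\mathcal P}f\|_\mu^2\le Ct\,\mathcal E(f)\quad\text{for all }f.$$

*Proof.* The matrix $e^{-tL/2}$ is nonnegative with unit row sums, so it is 1-stable. Its squared bias is at most $t\mathcal E(f)/2$, because $(1-e^{-x})^2\le x$ for $x\ge0$. Its variance is $\sigma^2\operatorname{tr}e^{-tL}$. Apply Theorem 8 with $B=1$ and $\sigma^2=t/\operatorname{tr}e^{-tL}$. ∎

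The next consequence uses an eigenvalue growth condition of the kind studied in [18]. It needs no doubling property, degree bound or local Poincaré inequality.

**Corollary 11.** *Suppose that $\lambda_{j+1}\ge aj^{2/\nu}$ for $1\le j<n$, where $a,\nu>0$. Then for every $k\ge1$, some $\mathcal P\in\mathcal T$ has*
$$|\mathcal P|\le C_\nu k,\qquad\beta(\mathcal P)\le\frac C{ak^{2/\nu}}.$$
*If also $\lambda_{j+1}\le Aaj^{2/\nu}$ for $1\le j<n$, then for all $B,\sigma>0$, the best histogram in $\mathcal T$ is minimax among all estimators up to a factor depending only on $\nu$ and $A$.*

*Proof.* Comparison with an integral gives $\operatorname{tr}e^{-tL}\le1+\Gamma(1+\nu/2)(at)^{-\nu/2}$. The first statement is Corollary 10 with $t=k^{-2/\nu}/a$.

The chain also contains a partition with $\beta=0$, since $\tau_n=0$. Under the second hypothesis, its best risk is therefore at most
$$C_{\nu,A}\min_{1\le k\le n}\big(B/\lambda_{k+1}+\sigma^2k\big).$$
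The standard hypercube argument [10] bounds this minimum by a constant times the minimax risk. Namely, take the largest $k\le n$ with $\sigma^2k\lambda_k\le B$. The Sobolev ball contains all combinations of $\phi_1,\dots,\phi_k$ with coefficients in $[-\sigma,\sigma]$, so the minimax risk is at least $\sigma^2k/C$. By maximality, $B/\lambda_{k+1}\le2\sigma^2k$. ∎

### 5.2 Choosing a Partition

If $B$ and $\sigma$ are known, one minimizes (4) over $\mathcal T$. By Proposition 6 this takes one eigenvalue computation per partition. If only $\sigma$ is known, the histograms in $\mathcal T$ are projections onto nested subspaces, so penalized model selection attains the best of their risks up to a constant [7]. The selected estimator need not itself be stable.

## 6 An Extremal Example

We show that the dependence on $\Lambda$ in Theorem 8 is optimal. The competing estimator applies Richardson extrapolation to diffusion on the Boolean cube.

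**Proposition 12.** *For every integer $j\ge1$, there are a weighted graph, parameters $B,\sigma$, and a $22^j$-stable linear estimator with risk at most $2/(j+1)$, such that every histogram has risk at least $1/2$.*

*Proof.* Let $V=\{\pm1\}^N$ with $N=40j$. Give each vertex weight $2^{-N}$ and each edge of the cube weight $2^{-N-1}$. The characters of degree $s$ are then eigenfunctions of $L$ with eigenvalue $s$. Set $B=1$ and $\sigma^2=e^{-N/4}$.

For $x\in[0,1]$, the noise operator $T_x$ multiplies characters of degree $s$ by $x^s$, and it is a stochastic matrix. Let $\ell_0,\dots,\ell_j$ be the Lagrange polynomials for the nodes $x_m=m/(4j)$, and put $\hat f(y)=\sum_m\ell_m(1)T_{x_m}y$. This estimator is $22^j$-stable, since
$$\sum_{m=0}^j|\ell_m(1)|\le\sum_{m=0}^j\frac{(4j)^j}{m!(j-m)!}=\frac{(8j)^j}{j!}\le(8e)^j\le22^j.$$
Its multiplier $\psi(s)$ in degree $s$ is the value at 1 of the polynomial interpolating $x^s$ at the nodes. Thus $\psi(s)=1$ for $s\le j$, and $|\psi(s)|\le22^j4^{-s}$ for all $s$. Every derivative of $x^s$ is nonnegative on $[0,1]$. So all terms of Newton's interpolation formula, including the remainder, are nonnegative at 1. It follows that $0\le\psi(s)\le1$, and therefore
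$$\operatorname{risk}(\hat f)\le\frac1{j+1}+\sigma^222^{2j}\Big(\frac{17}{16}\Big)^N\le\frac1{j+1}+22^{2j}e^{-3N/16}\le\frac2{j+1}.$$

Now consider a partition $\mathcal P$. If $|\mathcal P|\ge e^{N/4}$, its variance is at least 1. Otherwise, let $v$ be uniform on the cube and let $m_S=\mathbb E[v\mid v\in S]$. Jensen's inequality gives
$$e^{|m_S|^2}\le\mathbb E\big[e^{\langle m_S,v\rangle}\mid v\in S\big]\le e^{|m_S|^2/2}/\mu(S).$$
Hence $\sum_S\mu(S)|m_S|^2\le2\sum_S\mu(S)\ln(1/\mu(S))\le2\ln|\mathcal P|\le N/2$. So some coordinate function $f$ has $\|\Pi_{\mathcal P}f\|_\mu^2\le1/2$. As $\|f\|_\mu^2=\mathcal E(f)=1$, we obtain $\beta(\mathcal P)\ge1/2$. ∎

## 7 Lower Bounds for Each Class of Estimators

It remains to prove Theorems 8 and 9. In Section 7.1 we attach a radius to each vertex, and relate these radii to the cost of quantization. In Section 7.2 we show that a suitable prior forces an error comparable to the radius at each vertex. In Section 7.3 we construct the priors.

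### 7.1 Local Radii

Fix a map $F$ from $V$ to a Euclidean space. Call a pseudometric $d$ on $V$ *compatible* with $F$ if $d(i,j)\ge|F_i-F_j|$ for all $i,j$, with equality on the edges of $G$. Given such a $d$, define $r_i>0$ by
$$\sum_j\mu_j\big(r_i-d(i,j)\big)_+^2=\sigma^2. \tag{5}$$
The left side increases continuously and strictly from 0 to $\infty$, so $r_i$ is well defined. We call $j$ *near* $i$ if $d(i,j)<r_i/2$.

**Lemma 13.** *The radii have the following properties.*

1. *$|r_i-r_j|\le d(i,j)$ for all $i,j$.*
2. *The vertices near $i$ have total weight at most $4\sigma^2/r_i^2$.*
3. *Some partition $\mathcal Q$ satisfies $\|F-\Pi_{\mathcal Q}F\|_\mu^2+\sigma^2|\mathcal Q|\le5\sum_i\mu_ir_i^2$.*

*Proof.* By the triangle inequality, the sum in (5) with center $j$ and radius $r_i+d(i,j)$ is at least $\sigma^2$. This gives part 1. For part 2, each vertex $j$ near $i$ contributes at least $\mu_jr_i^2/4$ to (5).

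For part 3, scan the vertices in nondecreasing order of radius. Select $i$ if its distance from every previously selected vertex is at least $2r_i$. Assign each vertex $i$ to a selected vertex within distance $2r_i$. The resulting partition has $\|F-\Pi_{\mathcal Q}F\|_\mu^2\le4\sum_i\mu_ir_i^2$.

The balls $\{j:d(i,j)<r_i\}$ around the selected vertices are disjoint. In such a ball $r_j\ge r_i-d(i,j)$, so by (5) its vertices contribute at least $\sigma^2$ to $\sum_j\mu_jr_j^2$. Hence $\sigma^2|\mathcal Q|\le\sum_j\mu_jr_j^2$. ∎

### 7.2 Risk Under a Localized Prior

**Definition 14.** A matrix $K\succeq0$ indexed by $V$ is *$(\Lambda,\kappa)$-localized* if, for all $i,j$:

1. $K_{ii}\ge r_i^2$ and $|K_{ij}|\le144r_i^2$;
2. $|K_{ij}|\le r_i^2/(2\Lambda)$ whenever $j$ is not near $i$;
3. $K_{ii}+K_{jj}-2K_{ij}\le\kappa\,d(i,j)^2$.

For $\Lambda=\infty$, the second condition means $K_{ij}=0$.

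We apply Le Cam's two-point method at each vertex, shifting the prior along a column of $K$. The near part of the shift is hidden by the noise. The far part may be easy to detect, but its entries are too small to move a stable estimator by much.

**Lemma 15.** *Suppose that $K$ is $(\Lambda,\kappa)$-localized and $\mathcal E(F)\le B/(8\kappa)$. Then every $\Lambda$-stable estimator satisfies $\sum_i\mu_ir_i^2\le C\operatorname{risk}(\hat f)$.*

*Proof.* Draw $g\sim N(0,K)$ independently of $\zeta$ and of the estimator's seed. Condition 3 and compatibility give $\mathbb E\,\mathcal E(g)\le\kappa\mathcal E(F)$. Thus $\Pr[\mathcal E(g)>B]\le1/8$.

Fix $i$, put $\theta=1/864$, and define $h_j=\theta K_{ij}/r_i$. Write $h=h'+h''$, where $h'$ is the restriction of $h$ to the vertices near $i$. By Definition 14 and Lemma 13,
$$h_i\ge\theta r_i,\qquad\|h'\|_\mu\le288\theta\sigma,\qquad\|h''\|_\infty\le\frac{\theta r_i}{2\Lambda}.$$
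Pinsker's inequality bounds the total variation distance between $N(0,K)$ and $N(Kx,K)$ by $\frac12\sqrt{x^TKx}$, also when $K$ is singular. Applying this to the prior and to the noise, the laws of $(g,\zeta)$ and $(g+h,\zeta-h')$ are at distance at most
$$\frac{\theta\sqrt{K_{ii}}}{2r_i}+\frac{\|h'\|_\mu}{2\sigma}\le6\theta+144\theta\le\frac14.$$

Let $e(g,\zeta)=\hat f_i(g+\zeta)-g_i$. Using the same seed in both terms, stability gives
$$e(g,\zeta)-e(g+h,\zeta-h')=h_i+\hat f_i(g+\zeta)-\hat f_i(g+\zeta+h'')\ge\frac{\theta r_i}2.$$
This also holds for $\Lambda=\infty$, since then $h''=0$. So one of the two errors always has absolute value at least $\theta r_i/4$. Writing $p=\Pr[|e(g,\zeta)|\ge\theta r_i/4]$, we get $p+(p+\frac14)\ge1$, and hence $p\ge3/8$.

With probability at least $1/4$, then, both $|e(g,\zeta)|\ge\theta r_i/4$ and $\mathcal E(g)\le B$ hold. The prior is the same for every $i$, so
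$$\operatorname{risk}(\hat f)\ge\mathbb E\Big[\|\hat f(g+\zeta)-g\|_\mu^2\,\mathbf 1_{\mathcal E(g)\le B}\Big]\ge\frac{\theta^2}{64}\sum_i\mu_ir_i^2.\qquad∎$$

### 7.3 Construction of the Priors

The radii may range over arbitrarily many scales, and one prior has to accommodate all of them. We regard $(\sqrt{12}F_i,r_i)$ as a point of the hyperbolic upper half-space, and use a negative power of the hyperbolic cosine of the distance. Positive definiteness of such kernels is classical [11], and we include the short verification.

**Lemma 16.** *Let $d(i,j)=|F_i-F_j|$, let $1\le\Lambda<\infty$, and put $s=3+\log_2\Lambda$. Then*
$$K_{ij}=r_ir_jz_{ij}^s,\qquad z_{ij}=\frac{2r_ir_j}{r_i^2+r_j^2+12d(i,j)^2},$$
*defines a $(\Lambda,14s)$-localized matrix.*

*Proof.* We have
$$K_{ij}=\frac{2^s}{\Gamma(s)}\int_0^\infty\big(r_i^{s+1}e^{-tr_i^2}\big)\big(r_j^{s+1}e^{-tr_j^2}\big)e^{-12t|F_i-F_j|^2}\,t^{s-1}\,dt.$$
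The Gaussian kernel is positive semidefinite, so $K\succeq0$. Next, $K_{ii}=r_i^2$, $0<z_{ij}\le1$, and $r_jz_{ij}\le2r_i$. Hence $0\le K_{ij}\le2r_i^2z_{ij}^{s-1}$, which gives condition 1.

If $d(i,j)\ge r_i/2$, then $z_{ij}\le2r_ir_j/(4r_i^2+r_j^2)\le1/2$. Thus $K_{ij}\le2^{2-s}r_i^2=r_i^2/(2\Lambda)$, which is condition 2.

Finally, $1-z^s\le s(1-z)$ on $[0,1]$, so Lemma 13 gives
$$\begin{aligned}K_{ii}+K_{jj}-2K_{ij}&=(r_i-r_j)^2+2r_ir_j(1-z_{ij}^s)\\&\le(r_i-r_j)^2+sz_{ij}\big((r_i-r_j)^2+12d(i,j)^2\big)\le14s\,d(i,j)^2.\qquad∎\end{aligned}$$

When a minor is excluded, we can make the distant correlations vanish. We use the decomposition theorem of Klein, Plotkin and Rao [19], in its randomized form (see [21, 27]).

**Fact 17.** *For every graph $H$ there is $p_H\ge1$ with the following property. Let $d$ be the shortest-path pseudometric of an $H$-minor-free graph with nonnegative edge lengths. For every $\Delta>0$, there is a random partition $\mathcal S$ into sets of $d$-diameter at most $\Delta$ such that, for each $i$, the ball of radius $\Delta/p_H$ around $i$ lies in $\mathcal S(i)$ with probability at least $1/2$.*

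**Lemma 18.** *Suppose that $G$ is $H$-minor-free, and let $d$ be its shortest-path pseudometric with edge lengths $|F_i-F_j|$. Then $d$ is compatible with $F$, and there is an $(\infty,1536p_H^2)$-localized matrix.*

*Proof.* Compatibility follows from the triangle inequality. For each $m\in\mathbb Z$, let $\mathcal S_m$ be the partition of Fact 17 with $\Delta=2^{m-2}$. Define
$$b_m(i)=\min\Big\{4p_H\,d\big(i,V\setminus\mathcal S_m(i)\big),\ 2(r_i-2^{m-1})_+,\ (2^{m+2}-r_i)_+\Big\},$$
where the distance to the empty set is infinite. Assign orthonormal vectors to the cells of $\mathcal S_m$, and let $\Phi_m(i)$ be $b_m(i)$ times the vector of $\mathcal S_m(i)$. Put
$$K_{ij}=8\sum_m\mathbb E\langle\Phi_m(i),\Phi_m(j)\rangle.$$
This matrix is positive semidefinite. For each $i$, the value $b_m(i)$ can be nonzero only when $2^{m-1}<r_i<2^{m+2}$, which holds for at most three $m$.

For the $m$ with $2^m\le r_i<2^{m+1}$, we have $b_m(i)\ge2^m>r_i/2$ with probability at least $1/2$. Thus $K_{ii}\ge r_i^2$. If $\langle\Phi_m(i),\Phi_m(j)\rangle\ne0$, then $d(i,j)\le2^{m-2}<r_i/2$, which proves condition 2. In that case $b_m(i)\le2r_i$ and $b_m(j)\le2r_j\le3r_i$. So $0\le K_{ij}\le8\cdot3\cdot6r_i^2=144r_i^2$, completing condition 1.

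If $i$ and $j$ share a cell of $\mathcal S_m$, then $|b_m(i)-b_m(j)|\le4p_Hd(i,j)$ by Lemma 13. If they do not, both $b_m(i)$ and $b_m(j)$ are at most $4p_Hd(i,j)$. In either case $|\Phi_m(i)-\Phi_m(j)|^2\le32p_H^2d(i,j)^2$. At most six values of $m$ contribute, so condition 3 holds with $\kappa=8\cdot6\cdot32p_H^2$. ∎

We can now combine the two halves of the argument.

*Proof of Theorems 8 and 9.* For Theorem 8, put $\kappa=14(3+\log_2\Lambda)$. For Theorem 9, put $\Lambda=\infty$ and $\kappa=1536p_H^2$. We may assume that $\operatorname{risk}(\hat f)$ is finite.

Take any $F$ with $\mathcal E(F)\le B/(8\kappa)$. Lemma 16 or Lemma 18 supplies a compatible pseudometric and a $(\Lambda,\kappa)$-localized matrix. By Lemmas 13 and 15, some partition $\mathcal Q$ satisfies
$$\|F-\Pi_{\mathcal Q}F\|_\mu^2+\sigma^2|\mathcal Q|\le C_4\operatorname{risk}(\hat f),$$
with $C_4$ universal. In particular, $1\le|\mathcal Q|\le k$, where $k=\lfloor C_4\operatorname{risk}(\hat f)/\sigma^2\rfloor$. This integer does not depend on $F$. Taking the supremum over $F$ and using Proposition 6, we obtain
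$$B\tau_k\le8\kappa C_4\operatorname{risk}(\hat f).$$
By Corollary 4 and Proposition 6, some $\mathcal P\in\mathcal T$ has $|\mathcal P|\le Ck$ and $\beta(\mathcal P)\le C\tau_k$. This partition satisfies both required bounds. ∎

## Appendix: Facts About the Barrier Potential

In this appendix $D\le2k$, the matrix $W\succeq0$ has $u(W)=1$, and $R,\rho,M$ are as in (1).

**Lemma 19.** *We have $\operatorname{tr}RW=k$, $\ \rho/3\le\operatorname{tr}R^2W\le\rho$, $\ \operatorname{tr}MW\le\operatorname{tr}M=2$, $\ R\preceq3kM$, and $R^2\preceq\rho M$.*

*Proof.* The first identity is the definition of $u$. Since $RW=R-I$, we get $\operatorname{tr}R=D+k\le3k$ and $\operatorname{tr}R^2W=\rho-\operatorname{tr}R$. By Cauchy–Schwarz, $\rho\ge(\operatorname{tr}R)^2/D\ge\frac32\operatorname{tr}R$, which gives the bounds on $\operatorname{tr}R^2W$. The remaining statements follow from (1) and $W\preceq I$. ∎

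The next lemma is a variant of the barrier estimates in [5] for updates of arbitrary rank.

**Lemma 20.** *Let $X,Y\succeq0$ satisfy*
$$\operatorname{tr}RY\le\frac14,\qquad2\operatorname{tr}R^2Y\le\frac{\operatorname{tr}R^2X}{1+2\operatorname{tr}RX}.$$
*Then $u(W')\le1$ whenever $0\preceq W'\preceq W-X+Y$.*

*Proof.* For $Z\succeq0$, diagonalization gives $(I+Z)^{-1}\preceq I-Z/(1+\operatorname{tr}Z)$. If $\operatorname{tr}Z\le1/2$, it also gives $0\prec(I-Z)^{-1}\preceq I+2Z$. Apply these to $2R^{1/2}XR^{1/2}$ and $2R^{1/2}YR^{1/2}$, respectively. We find that $R^{-1}-2Y\succ0$, and that
$$\operatorname{tr}(R^{-1}+2X)^{-1}\le\operatorname{tr}R-\frac{2\operatorname{tr}R^2X}{1+2\operatorname{tr}RX},\qquad\operatorname{tr}(R^{-1}-2Y)^{-1}\le\operatorname{tr}R+4\operatorname{tr}R^2Y.$$
Now $I-W'\succeq\frac12(R^{-1}+2X)+\frac12(R^{-1}-2Y)\succ0$. The trace of the inverse is decreasing and convex on positive definite matrices, so $\operatorname{tr}(I-W')^{-1}\le\operatorname{tr}R=D+k$. Equivalently, $\operatorname{tr}W'(I-W')^{-1}\le k$, which means $u(W')\le1$. ∎
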